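# Beyond Binary Impossibility: A Sharp Structure Theorem for Approximate Sufficiency and Separation

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classifier that nearly satisfies both *sufficiency* and *separation* must be nearly perfect, be nearly flipped, or face nearly equal base rates. For multi-class labels and for regression this conclusion is false. We prove the statement that replaces it. For arbitrary outcomes, predictions and groups, small violations of both criteria force the population to split into *strata*. The stratum can almost be read off the outcome, can almost be read off the prediction, and leaves the group almost independent of both. If the two violations, measured by conditional mutual information, sum to $\delta$, then the best stratification has total defect $O(\delta+(d\delta)^{1/2}+(d\delta)^{1/3})$. Here $d$ is the smaller of the number of groups minus one and the mutual information between outcome and prediction. This bound is tight up to a constant for every $d\ge1$ and $\delta>0$. In information-theoretic terms, it is the optimal stability theorem for the double Markov lemma. We also prove a possibility theorem. A cost-sensitive Bayes error gives tight upper and lower bounds on the best balance that a population allows. When that error is small, approximate sufficiency can be added to any separated predictor with no loss of accuracy.

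## 1 Introduction

The dispute over the COMPAS recidivism score turned on two requirements for a prediction $R$ of an outcome $Y$, given a protected attribute $A$. *Separation*, $R\perp A\mid Y$, asks that people with the same outcome be scored alike in every group. *Sufficiency*, $Y\perp A\mid R$, asks that a score mean the same thing in every group. For binary outcomes, Kleinberg et al. (2017) and Chouldechova (2017) showed that the two can be met together only under perfect prediction or equal base rates.

Deployed systems meet neither requirement exactly, so the approximate statement is the one that matters. Gultchin et al. (2022) proved that a binary classifier with small violations of both criteria is nearly perfect, is nearly flipped, or faces nearly equal base odds. They proposed training predictors to minimize the larger violation, and asked how good a balance among the two criteria and accuracy is available.

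These arguments depend on the outcome being binary. Consider a predictor of grades that always gets pass or fail right and otherwise guesses, in a population whose groups differ only in their pass rates. It satisfies both criteria exactly, although it is imperfect and the base rates differ. Elzayn and Goldin (2026) give a regression example of this kind.

In the exact case every example looks like this one. By the *double Markov lemma* (Csiszár and Körner, 2011), both criteria hold if and only if there is a variable $W$ that is a function of $Y$, is also a function of $R$, and satisfies $A\perp(Y,R)\mid W$. The values of $W$ are the connected components of the graph that joins each outcome to the predictions it can receive.

An arbitrarily small amount of noise connects this graph, so the construction says nothing about approximate fairness. Small violations can also accumulate along long chains of confusable outcomes, leaving no natural place to cut. We therefore ask two questions. Must every predictor that nearly satisfies both criteria come from such a stratification? And when a population admits such a predictor, how much accuracy must be given up to obtain one?

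### 1.1 Our contributions

We answer the first question with matching upper and lower bounds in Section 3. An approximate stratification always exists, with a defect that does not depend on the number of possible outcomes or predictions. For two groups and small total violation $\delta$, the worst-case defect is $\Theta(\delta^{1/3})$. In general it is governed by the product $d\delta$ and passes through three regimes. A version of the theorem holds for any number of overlapping protected attributes.

The dependence on $d$ marks the limit of the impossibility phenomenon. With rich outcomes and many groups, a predictor can satisfy separation exactly and sufficiency arbitrarily well while every stratification has arbitrarily large defect.

We address the second question in Section 4. The best achievable balance lies between a constant times $D$ and a constant times $\sqrt{\kappa D}$. Here $D$ is a cost-sensitive Bayes error and $\kappa$ is at most the number of groups. Both ends are attained. The upper bound comes from a single tag that can be appended to any separated predictor, so it costs no accuracy.

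Section 5 describes the populations that make these bounds tight. Complete proofs are in the appendix.

## 2 Background

**Approximate impossibility results** for binary outcomes were given by Kleinberg et al. (2017), Gultchin et al. (2022), Bell et al. (2023), and Smola and Smola (2026). Hertweck and Räz (2022) study the same mutual-information gaps that we use.

For **non-binary outcomes**, the standard impossibility result is exact and assumes a strictly positive joint distribution (Barocas et al., 2023); see Grazioso et al. (2026) for multi-class extensions. The closest quantitative work is Elzayn and Goldin (2026). For two groups and a calibrated real-valued score, they derive an identity for the signed, first-moment violations. They also give sufficient conditions for exact compatibility and for exact incompatibility in regression. Our theorem describes all approximately fair predictors, with no calibration or monotonicity assumption.

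Work on **optimizing several criteria together** includes integer programming for binary outcomes (Hsu et al., 2022) and an exact description of sufficient binary classifiers (Benger and Ligett, 2026). Reich and Vijaykumar (2021) impose calibration on a score and equal error rates on a later decision. In Section 4 a single output approximately satisfies both criteria.

The **double Markov lemma** is a standard tool in information theory; see Hayashi and Zhao (2026) for recent work on exact versions. Kaced and Romashchenko (2013) use it to prove a conditional information inequality. To pass to limits of entropy vectors they use a different argument, based on inequalities of Matúš (2007). Kenig (2023) shows that the related intersection axiom has no linear approximate version. Latent variables that are nearly determined by each of two observations also appear in Wentworth and Lorell (2025), where the latent must make those observations independent. We know of no earlier sharp stability bound for the lemma.

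Our proofs use **several known techniques**. Conditioning on independent samples until little information remains is the correlation-rounding argument (Raghavendra and Tan, 2012). The resulting trade-off between $T$ and $1/T$ resembles that in Matúš (2007). Exponential races come from the strong functional representation lemma of Li and El Gamal (2018), and our Claim 1 is a variant of that lemma. The greedy choice among attributes follows multicalibration (Hébert-Johnson et al., 2018). Section 4 uses random low-diameter partitions (Bartal, 1996), and our grid example adapts the usual obstruction to such partitions (Charikar et al., 1998).

## 3 Theoretical Contribution

### 3.1 Separation and Sufficiency

Let $Y$, $R$ and $A$ take finitely many values, with $m$ groups and $k\geq2$ outcomes. The prediction $R$ may be a label, a score or a representation. Write $Z=(Y,R)$. Logarithms are natural, and $\mathrm{TV}$ is total variation distance.

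Both criteria can be expressed through the *group profiles*

$$f_y=\mathbb P[A=\cdot\mid Y=y],\qquad g_r=\mathbb P[A=\cdot\mid R=r],\qquad h_z=\mathbb P[A=\cdot\mid Z=z].$$

Separation says that $h_Z=f_Y$, and sufficiency says that $h_Z=g_R$. We measure violations in two ways.

- The *information gaps* are
$$\delta^{\rm sep}=I(A;R\mid Y)=\mathbb E\,\mathrm{KL}(h_Z\|f_Y),\qquad \delta^{\rm suff}=I(A;Y\mid R)=\mathbb E\,\mathrm{KL}(h_Z\|g_R).$$
- The *probability gaps* are
$$\Delta^{\rm sep}=\mathbb E\,\mathrm{TV}(h_Z,f_Y),\qquad \Delta^{\rm suff}=\mathbb E\,\mathrm{TV}(h_Z,g_R).$$

By Bayes' rule, $\Delta^{\rm sep}=\mathbb E\,\mathrm{TV}(P_{R\mid Y,A},P_{R\mid Y})$ and $\Delta^{\rm suff}=\mathbb E\,\mathrm{TV}(P_{Y\mid R,A},P_{Y\mid R})$. For binary variables these are population averages of the gaps of Gultchin et al. (2022).

A *stratification* is any finite-valued variable $W$ jointly distributed with $(Y,R,A)$. Its *defect* is

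$$\Gamma(W)=H(W\mid Y)+H(W\mid R)+I(A;Y,R\mid W).$$

The first term measures how far the strata are from being sets of outcomes. The second measures how far the predictor is from identifying the stratum. The third measures the group differences that remain within strata. The double Markov lemma says that both information gaps vanish if and only if some $W$ has $\Gamma(W)=0$.

### 3.2 Theoretical Result: The Structure of Approximate Fairness

**Why do strata replace accuracy?** A predictor may freely confuse outcomes that have the same group profile, as in the grading example. No general theorem can therefore force overall accuracy. What is forced is accuracy about a coarsening of the outcome that accounts for the differences between groups.

**Theorem 1.** *Let $\delta=\delta^{\rm sep}+\delta^{\rm suff}$ and $d=\min\{m-1,\ I(Y;R)\}$.*

1. *Every stratification satisfies $\Gamma(W)\ge\max\{\delta^{\rm sep},\delta^{\rm suff}\}$.*
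2. *Some deterministic function $W$ of $(Y,R)$ satisfies*
$$\Gamma(W)\le F(d,\delta):=\delta+2(d\delta)^{1/2}+4(d\delta)^{1/3}.$$

No probability is assumed to be bounded away from zero. The theorem also has content when the gaps are large. If $I(Y;R)=O(N)$ and $\delta=o(N)$ as $N\to\infty$, then $\Gamma(W)=o(N)$. Thus the double Markov lemma holds for limits of normalized entropy vectors.

A small defect can be restated in terms of classification error.

**Observation 1.** *If $\Gamma(W)=\eta$, there are maps $\varphi,\psi$ and distributions $c_w$ on the groups such that*

$$\mathbb P[\varphi(Y)\ne\psi(R)]\le\eta,\qquad \mathbb E\,\mathrm{TV}(f_Y,c_{\varphi(Y)})\le\eta+\sqrt{\eta/2}.$$

This explains the three alternatives of Gultchin et al. (2022). Let $Y$ and $R$ be binary, with both labels having probability greater than $\eta$. If $\varphi$ is constant, the outcome is nearly independent of the group. Otherwise $\psi(R)$ nearly recovers $Y$, so the classifier is nearly perfect or nearly flipped. Direct arguments give better rates in that special case, but the general rate cannot be improved.

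**Theorem 2.** *There is an absolute constant $c>0$ with the following property. For all real $d\ge1$ and $\delta>0$, there is a triple $(Y,R,A)$ with*

$$\delta^{\rm sep}=0,\qquad \delta^{\rm suff}\le\delta,\qquad \min\{m-1,I(Y;R)\}\le d,$$

*for which every stratification has $\Gamma(W)\ge cF(d,\delta)$. When $d\delta\le1$, the triple has at most $d+1$ groups.*

The lower bound allows $W$ to be randomized and to depend on $A$. Taking $d=1$ shows that the exponent $1/3$ is already optimal for two groups.

Audits often cover many overlapping attributes. One stratification serves them all, provided it may use a public random seed.

**Theorem 3.** *Let $A_1,\dots,A_s$ be protected attributes, each with $\delta^{\rm sep}+\delta^{\rm suff}\le\delta$. There are a seed $\omega$, independent of all the data, and a function $W$ of $(Y,R,\omega)$ such that*

$$H(W\mid Y,\omega)+H(W\mid R,\omega)+\max_j I(A_j;Y,R\mid W,\omega)\le F\big(I(Y;R),\delta\big).$$

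This bound depends neither on the number of attributes nor on their alphabets.

The proofs are in Appendix A. The idea of the upper bound is as follows. For each individual, sample $T$ other people with the same outcome and prediction, and record their groups. This list accounts for all but $d/T+\delta$ of the dependence between $A$ and $(Y,R)$. By separation, its law is within divergence $T\delta$ of a law that depends only on $Y$. By sufficiency, the same holds for $R$.

The list is still random, so it is not yet a stratum. We remove this randomness by drawing everyone's list from one shared exponential race. The entropy left given $Y$, or given $R$, is then $O(T\delta+\sqrt{T\delta})$. Balancing these two terms against $d/T$ gives the exponents $1/2$ and $1/3$.

## 4 Methods

We now ask what can be achieved on a given population $(X,Y,A)$. The finite-valued features $X$ may or may not include $A$. A predictor is a finite-valued function of $X$ and of independent randomness. Following the objective of Gultchin et al. (2022), with averaged gaps, define the best balance

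$$\Delta^*=\inf_R\ \max\{\Delta^{\rm sep}(R),\Delta^{\rm suff}(R)\}.$$

We compare it with an ordinary cost-sensitive Bayes error, in which confusing two outcomes costs the distance between their profiles:

$$D=\min_{\hat Y=\hat Y(X)}\mathbb E\,\mathrm{TV}(f_Y,f_{\hat Y}).$$

For binary labels, $D$ is the Bayes error times $\mathrm{TV}(f_0,f_1)$. This parallels the unfairness budget of Elzayn and Goldin (2026).

**Tagging approach.** Take a classifier $\hat Y$ attaining $D$. Partition the outcomes into strata with similar profiles, so that $Y$ and $\hat Y$ rarely fall in different strata. Let the tag $U$ be the stratum of $\hat Y$. Given an existing predictor $R_0$, report the pair $(R_0,U)$.

**Theorem 4.** *Let $\kappa=\min\{m,\log k\}$. There is an absolute constant $C$ such that the following hold.*

1. *$D/4\le\Delta^*\le C\sqrt{\kappa D}$.*
2. *There is one deterministic tag $U=U(X)$ such that, for every predictor $R_0$, the predictor $R=(R_0,U)$ satisfies*
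$$\Delta^{\rm sep}(R)\le\Delta^{\rm sep}(R_0)+C\sqrt{\kappa D},\qquad \Delta^{\rm suff}(R)\le2\Delta^{\rm sep}(R_0)+C\sqrt{\kappa D}.$$
3. *Both ends of part 1 are attained up to constants. If a classifier attaining $D$ satisfies separation, then $\Delta^*\le2D$. For all integers $n,L\ge1$, there is a population with $m=4n$ groups and with $A$ included in $X$ for which $mD\le L^{-2}$ and $\Delta^*\ge1/(96L)$.*

The proof is in Appendix B.

**Consequence for accuracy.** Fix any loss, and let $R_0$ be the most accurate predictor that satisfies separation. Every decision based on $R_0$ remains available from $(R_0,U)$, so the attainable loss does not increase. By parts 1 and 2, both gaps of the pair are $O(\sqrt{\kappa\Delta^*})$.

Hence, for bounded $\kappa$, if any predictor balances the two criteria well, then so does one that is as accurate as the best separated predictor. The sufficiency guarantee concerns the reported pair, and it may be lost if the tag is discarded.

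## 5 Case Studies

The lower bounds come from three explicit populations.

**Grid.** Fix integers $n,L\ge1$ and $\gamma\in(0,1/2]$. The outcome $Y$ is uniform on $\{0,1/L,\dots,1\}^n$. The group is $A=(\iota,B)$, where $\iota$ is uniform on $\{1,\dots,n\}$ and independent of $Y$, and the bit $B$ satisfies

$$\mathbb P[B=1\mid Y,\iota]=\tfrac12+\gamma\big(Y_\iota-\tfrac12\big).$$

A *link* is a pair of grid points that differ by $1/L$ in one coordinate and agree elsewhere. Classify links by their direction and by the parity of their position in that direction. This splits them into $2n$ matchings, some of which may be empty.

Choose a uniform matching index $J$, independently of $(Y,A)$. Let $G$ be the link of matching $J$ that contains $Y$, or $\{Y\}$ if there is none. The prediction is $R=(J,G)$.

The predictor confuses only neighboring outcomes, so its sufficiency gap is tiny. However, strata with similar base rates must cut many links, and the predictor errs across each cut.

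**Erasure.** The outcome $Y$ consists of $n$ independent fair bits. The prediction $R$ copies each bit but erases it with probability $p$. The attribute $A$ shows each bit with probability $p$ and otherwise erases it. All these choices are independent.

Here $\delta^{\rm sep}=0$ and $\delta^{\rm suff}=np^2\log2$, while every stratification has defect at least $np/25$. With $p=n^{-2/3}$, the violation tends to zero and the defect tends to infinity.

**Grid with group-dependent measurement.** Start from the Grid population. By an independent fair coin, let the protected attribute $A'$ be either $A$ or $J$, with the two alphabets taken to be disjoint. The features are $X=(J,G,A')$.

The features locate the outcome to within one link, but different groups are measured with different matchings. Separation then forces the prediction to vary slowly across links, which conflicts with sufficiency.

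## 6 Conclusion

The general form of the impossibility result is that sufficiency and separation together require near-perfect prediction between strata and near-equal base rates within them. We determined the optimal quantitative version of this statement. In the worst case, it forces a small defect exactly when the violations are small compared with $1/d$. We also showed that, for a bounded number of groups, a population that allows a good balance allows one at no cost in accuracy beyond that of separation.

Our gaps are population averages, so small groups receive small weight. Sharp bounds for worst-group gaps remain open, as does the question of whether the seed in Theorem 3 can be removed without loss.

## References

- S. Barocas, M. Hardt, A. Narayanan. *Fairness and Machine Learning.* MIT Press, 2023.
- Y. Bartal. Probabilistic approximation of metric spaces and its algorithmic applications. FOCS, 1996.
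- A. Bell et al. The possibility of fairness: Revisiting the impossibility theorem in practice. FAccT, 2023.
- E. Benger, K. Ligett. Fair decisions from calibrated scores. arXiv:2602.07285, 2026.
- M. Charikar, C. Chekuri, A. Goel, S. Guha, S. Plotkin. Approximating a finite metric by a small number of tree metrics. FOCS, 1998.
- A. Chouldechova. Fair prediction with disparate impact. *Big Data*, 2017.
- I. Csiszár, J. Körner. *Information Theory*, 2nd ed. Cambridge University Press, 2011.
- H. Elzayn, J. Goldin. An accounting identity for algorithmic fairness. arXiv:2601.20217, 2026.
- M. Grazioso, F. Naccarella, C. Gallese, M. S. Nobile. Rethinking fairness metrics for multi-class and multi-group assessment. arXiv:2611.03257, 2026.
- L. Gultchin, V. Cohen-Addad, S. Giffard-Roisin, V. Kanade, F. Mallmann-Trenn. Beyond impossibility: Balancing sufficiency, separation and accuracy. arXiv:2205.12327, 2022.
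- M. Hayashi, J. Zhao. Sufficient algebras for conditional double Markovity. arXiv:2611.37023, 2026.
- Ú. Hébert-Johnson, M. Kim, O. Reingold, G. Rothblum. Multicalibration: Calibration for the (computationally-identifiable) masses. ICML, 2018.
- C. Hertweck, T. Räz. Gradual (in)compatibility of fairness criteria. AAAI, 2022.
- B. Hsu, R. Mazumder, P. Nandy, K. Basu. Pushing the limits of fairness impossibility. arXiv:2208.12606, 2022.
- T. Kaced, A. Romashchenko. Conditional information inequalities for entropic and almost entropic points. *IEEE Trans. Inf. Theory*, 2013.
- B. Kenig. Approximate implication for probabilistic graphical models. arXiv:2310.13942, 2023.
- J. Kleinberg, S. Mullainathan, M. Raghavan. Inherent trade-offs in the fair determination of risk scores. ITCS, 2017.
- C. T. Li, A. El Gamal. Strong functional representation lemma and applications to coding theorems. *IEEE Trans. Inf. Theory*, 2018.
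- F. Matúš. Infinitely many information inequalities. ISIT, 2007.
- P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.
- C. Lazar Reich, S. Vijaykumar. A possibility in algorithmic fairness: Can calibration and equal error rates be reconciled? FORC, 2021.
- D. M. Smola, A. Smola. The Pokémon theorem: Fairness criteria can't catch 'em all. arXiv:2605.09221, 2026.
- J. Wentworth, D. Lorell. Natural latents: Latent variables stable across ontologies. Preprint, 2025.

## Appendix A: Proofs from Section 3

We use three standard facts.

- **(F1)** For any kernel $q$, $H(V\mid S)\le\mathbb E[-\log q_S(V)]$. Consequently, $I(V;Z\mid S)\le\mathbb E\,\mathrm{KL}(P_{V\mid Z,S}\|q_S)$.
- **(F2)** Pinsker's inequality: $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$.
- **(F3)** The best guess of $V$ from $S$ errs with probability at most $H(V\mid S)$. This follows from $1-\max_v p(v)\le-\log\max_v p(v)\le H(p)$.

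### A.1 Proof of Theorems 1 and 3

For part 1 of Theorem 1,

$$I(A;R\mid Y)\le I(A;W\mid Y)+I(A;R\mid Y,W)\le H(W\mid Y)+I(A;Y,R\mid W).$$

The same holds with $Y$ and $R$ exchanged.

For the upper bounds we need a functional representation whose cost tends to zero with the divergence.

**Claim 1.** *Let $S$ be a function of $Z$. Let $P_z$ and $Q_s$ be distributions on a finite set, with $K=\mathbb E\,\mathrm{KL}(P_Z\|Q_S)<\infty$. Let $\omega=(\omega_v)$ be independent rate-one exponentials, independent of $Z$, and put*

$$W=\arg\min_v\ \omega_v/P_Z(v).$$

*Then $W$ has law $P_z$ given $Z=z$, and $H(W\mid S,\omega)\le K+2\sqrt K$.*

*Proof.* Consider independent exponentials whose rates sum to one. Their minimum is a rate-one exponential, and the minimizing index is distributed according to the rates. Given the minimum and its index, the other variables exceed the minimum by exponentials with their original rates. In particular, $W$ has the stated law.

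Fix $\beta>1$. Condition on $Z=z$, and write $P,Q$ for the two distributions. We work on the support of $Q$, which contains that of $P$. Let $\tau_v=\omega_v/Q(v)$, with minimum $\tau_*$ attained at $v_*$. Define

$$q(v)=\frac{\tau_v^{-\beta}}{\sum_u\tau_u^{-\beta}}.$$

This distribution depends only on $(S,\omega)$, and

$$-\log q(W)=\beta\log\frac{\tau_W}{\tau_*}+\log\Big(1+\sum_{v\ne v_*}(\tau_*/\tau_v)^\beta\Big).$$

For the first term, write

$$\log\tau_W=\log\frac{\omega_W}{P(W)}+\log\frac{P(W)}{Q(W)}.$$

Both $\omega_W/P(W)$ and $\tau_*$ are rate-one exponentials, so their logarithms have the same finite mean. Since $W\sim P$, we get $\mathbb E\log(\tau_W/\tau_*)=\mathrm{KL}(P\|Q)$.

For the second term, condition on $(v_*,\tau_*)$. Each $v\neq v_*$ contributes to the sum, in expectation,

$$\int_0^\infty Q(v)e^{-Q(v)x}\Big(\frac{\tau_*}{\tau_*+x}\Big)^\beta dx\le\frac{Q(v)\,\tau_*}{\beta-1}.$$

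Since $\mathbb E\tau_*=1$ and $\log(1+x)\le x$, the second term has mean at most $1/(\beta-1)$.

Averaging over $Z$ and applying (F1) gives $H(W\mid S,\omega)\le\beta K+1/(\beta-1)$. Take $\beta=1+K^{-1/2}$, or let $\beta\to\infty$ if $K=0$. ∎

We prove the two upper bounds together. For Theorem 1 the family of attributes has one member. For Theorem 3 we put $d=I(Y;R)$.

**Step 1: sampling groups.** Construct $V_1,V_2,\dots$, conditionally independent of one another and of the attributes given $Z$. Write $V^i=(V_1,\dots,V_i)$. Having defined $V^i$, choose an index $j_{i+1}$ attaining

$$r_i=\max_j I(A_j;Z\mid V^i),$$

and give $V_{i+1}$ the conditional law of $A_{j_{i+1}}$ given $Z$. The indices are deterministic, and $r_i=I(V_{i+1};Z\mid V^i)$.

For a given length $T$, let $P_z$ be the law of $V^T$ given $Z=z$. Define

$$Q_y=\bigotimes_{i\le T}P_{A_{j_i}\mid Y=y},\qquad Q'_r=\bigotimes_{i\le T}P_{A_{j_i}\mid R=r}.$$

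Put $K_Y=\mathbb E\,\mathrm{KL}(P_Z\|Q_Y)$ and $K_R=\mathbb E\,\mathrm{KL}(P_Z\|Q'_R)$. Divergence is additive over products, so

$$K_Y+K_R=\sum_{i\le T}\big[I(A_{j_i};R\mid Y)+I(A_{j_i};Y\mid R)\big]\le T\delta.\tag{1}$$

**Step 2: few samples suffice.** We show that for every real $t>0$ there is an integer $0\le T\le t$ with

$$r_T\le d/t+\delta.\tag{2}$$

*Case $d=I(Y;R)$.* For every $N\ge1$, the chain rule gives

$$\sum_{i<N}r_i=I(V^N;Y)+I(V^N;R\mid Y)\le I(Y;R)+I(V^N;Y\mid R)+I(V^N;R\mid Y).$$

By (F1) and (1), the right side is at most $I(Y;R)+N\delta$. Take $N=\lfloor t\rfloor+1$ and choose the smallest summand.

*Case $d=m-1$, with a single attribute.* Take $T=\lfloor t\rfloor$. Let $N_a$ count the occurrences of $a$ in $V^T$, and use Laplace's estimator $\hat h(a)=(N_a+1)/(T+m)$. Given $Z$, the count $N_a$ is binomial. Hence, whenever $h_Z(a)>0$,

$$\mathbb E\Big[\frac1{N_a+1}\,\Big|\,Z\Big]\le\frac1{(T+1)h_Z(a)}.$$

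By (F1) and $\mathrm{KL}\le\chi^2$,

$$r_T\le\mathbb E\sum_a\frac{h_Z(a)^2}{\hat h(a)}-1\le\frac{T+m}{T+1}-1\le\frac{m-1}{t}.$$

**Step 3: a shared race.** Take $T$ as in (2), and define $W$ from $P_Z$ as in Claim 1, with $\omega$ independent of all the data. The definition of $W$ does not involve $Q$. We may therefore apply the claim to the same $W$ with $S=Y$ and with $S=R$. By (1),

$$H(W\mid Y,\omega)+H(W\mid R,\omega)\le t\delta+2\sqrt{2t\delta}.$$

Next, $(A_j,Z,W)$ has the same law as $(A_j,Z,V^T)$. Also $H(A_j\mid Z,W,\omega)=H(A_j\mid Z)$. So for every $j$,

$$I(A_j;Z\mid W,\omega)\le H(A_j\mid W)-H(A_j\mid Z)=I(A_j;Z\mid V^T)\le d/t+\delta.$$

Suppose $x=d\delta>0$, and put $u=t\delta$. The sum of the three terms is at most

$$\delta+u+2\sqrt{2u}+x/u.$$

If $x\ge1$, take $u=x^{1/2}$, which gives $\delta+2x^{1/2}+2\sqrt2\,x^{1/4}$. If $x\le1$, take $u=x^{2/3}$, which gives $\delta+x^{2/3}+(2\sqrt2+1)x^{1/3}$. Both are at most $F(d,\delta)$.

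If $d=0$, then (2) with $t<1$ shows that a constant $W$ works. If $\delta=0$, let $W$ list the profiles of all the attributes given $Z$. This is a function of $Y$ and of $R$, and all three terms vanish. This proves Theorem 3.

For a single attribute, let $W_\omega$ be the function of $Z$ obtained by fixing the seed. Since the seed is independent of the data, the sum just bounded equals $\mathbb E_\omega\Gamma(W_\omega)$. Some seed does at least as well as the mean. This proves Theorem 1. ∎

### A.2 Proof of Observation 1

Let $\varphi(Y)$ and $\psi(R)$ be the best guesses of $W$. By (F3), their error probabilities sum to at most $\eta$. This gives the first bound.

Put $c_w=P_{A\mid W=w}$. Given $(Y,W)$, draw $\tilde A\sim c_W$ and $\bar A\sim c_{\varphi(Y)}$, taking them equal when $W=\varphi(Y)$. Since $I(A;Y\mid W)\le\eta$, (F2) shows that the laws of $(Y,A)$ and $(Y,\tilde A)$ are within $\sqrt{\eta/2}$. The laws of $(Y,\tilde A)$ and $(Y,\bar A)$ are within $\eta$. Finally, the distance between the laws of $(Y,A)$ and $(Y,\bar A)$ is exactly $\mathbb E\,\mathrm{TV}(f_Y,c_{\varphi(Y)})$. ∎

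### A.3 Proof of Theorem 2

The grid of Section 5 has $\ell=n(L+1)^{n-1}$ axis-parallel lines, and each link lies on exactly one. We first show that an estimate whose law changes slowly along links cannot locate $Y$.

**Claim 2.** *Let $Y$ be uniform on the grid, and let $\Xi\in\mathbb R^n$ have law $\mu_y$ given $Y=y$. Put*

$$\lambda=\frac1\ell\sum_{\text{links }\{y,y'\}}\mathrm{TV}(\mu_y,\mu_{y'}).$$

*Then $\frac1n\mathbb E\|Y-\Xi\|_1\ge\frac14-\lambda$.*

*Proof.* Clipping $\Xi$ to $[0,1]^n$ increases neither the error nor $\lambda$, so assume $\Xi\in[0,1]^n$.

Fix a line in direction $i$, with first point $y^0$. Let $\sigma$ be the sum of $\mathrm{TV}(\mu_y,\mu_{y'})$ over its links. Since $|y_i-\Xi_i|\in[0,1]$, every point $y$ of the line satisfies

$$\mathbb E_{\mu_y}|y_i-\Xi_i|\ge\mathbb E_{\mu_{y^0}}|y_i-\Xi_i|-\sigma.$$

The mean distance from a fixed real number to a uniform point of $\{0,1/L,\dots,1\}$ is minimized at $1/2$, where it is at least $1/4$. The right side therefore averages to at least $1/4-\sigma$ along the line. Now average over all lines. ∎

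In the Grid population, $f_y(i,1)=\frac1n\big(\frac12+\gamma(y_i-\frac12)\big)$. For a distribution $q$ on the groups, define $\xi(q)\in\mathbb R^n$ by $q(i,1)=\frac1n\big(\frac12+\gamma(\xi_i(q)-\frac12)\big)$. Keeping only the groups $(i,1)$ in the sum that defines $\mathrm{TV}$ gives

$$\mathrm{TV}(f_y,q)\ge\frac{\gamma}{2n}\|y-\xi(q)\|_1.\tag{3}$$

We split according to which of $(d\delta)^{1/3}$, $(d\delta)^{1/2}$ and $\delta$ is largest. In each case $F(d,\delta)$ is at most seven times that quantity.

**Case 1: $\delta\le1/d$.** Use the Grid population with

$$n=\lfloor(d+1)/2\rfloor,\qquad L=\lceil(d\delta)^{-1/3}\rceil,\qquad\gamma=\frac1{2\sqrt L}.$$

Then $m=2n\le d+1$ and $n\ge d/3$. Separation holds exactly, because $R$ is a function of $(Y,J)$.

Given that $G$ is a link in direction $i$, the outcome is uniform on its two ends. The law of $B$ depends on the end only when $\iota=i$. In that case its parameter differs from the average over the two ends by $\gamma/(2L)$, and this average lies in $[1/4,3/4]$. Using $\mathrm{KL}\le\chi^2$,

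$$\delta^{\rm suff}\le\frac1n\cdot\frac{16}3\Big(\frac\gamma{2L}\Big)^2=\frac1{3nL^3}\le\delta.$$

Let $\Gamma(W)=\eta$, and take $\varphi,\psi,c_w$ from Observation 1. Call a link *cut* if $\varphi$ differs on its ends. For each cut link, $\psi$ is wrong on at least one end. That event has probability $1/(2n(L+1)^n)$, and these events are disjoint for different links. So at most $2(L+1)\ell\eta\le4L\ell\eta$ links are cut.

Apply Claim 2 to $\Xi=\xi(c_{\varphi(Y)})$, for which $\lambda\le4L\eta$. With (3) and Observation 1, this gives

$$\frac\gamma2\Big(\frac14-4L\eta\Big)\le\eta+\sqrt{\eta/2}.$$

If $\eta\le1/(32L)$, the left side is at least $\gamma/16$ and the right side is at most $\sqrt\eta$. Then $\eta\ge\gamma^2/256=1/(1024L)$. This lower bound also holds if $\eta>1/(32L)$. Since $L\le2(d\delta)^{-1/3}$, we conclude that $\eta\ge2^{-11}(d\delta)^{1/3}$.

**Case 2: $1/d<\delta\le d$.** Use the Erasure population with $n=\lfloor d\rfloor$ and $p=\sqrt{\delta/d}$. Then $\delta^{\rm sep}=0$, $\delta^{\rm suff}=np^2\log2\le\delta$ and $I(Y;R)\le n\log2\le d$. We show that $\Gamma(W)\ge np/25$, which is at least $\sqrt{d\delta}/50$.

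First we reduce to one coordinate. Conditional entropy bounds conditional mutual information, so

$$\Gamma(W)\ge I(W;R,A\mid Y)+I(W;Y,A\mid R)+I(A;Y,R\mid W).\tag{4}$$

Put $W_i=(W,Y_{<i},R_{<i},A_{<i})$. Independence of the coordinates and the chain rule give

$$I(W;R,A\mid Y)=\sum_i\big[H(R_i,A_i\mid Y_i)-H(R_i,A_i\mid Y,W,R_{<i},A_{<i})\big]\ge\sum_i I(W_i;R_i,A_i\mid Y_i).$$

In the same way, $I(W;Y,A\mid R)\ge\sum_i I(W_i;Y_i,A_i\mid R_i)$. For the third term,

$$I(A;Y,R\mid W)=\sum_i I(A_i;Y,R\mid W,A_{<i})\ge\sum_i I(A_i;Y_i,R_i\mid W_i).$$

It therefore suffices to show that, for $n=1$ and every $W$, the right side of (4) is at least $p/25$. Call its value $\theta p$, so that each of its three terms is at most $\theta p$.

Let $E$ indicate that $R$ is erased, and let $S$ indicate that $A$ shows the bit. Let $\nu$ be the law of $(W,Y)$. Let $\nu_E$ and $\nu_S$ be its conditional laws given $E=1$ and given $S=1$.

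- The first term equals $I(W,Y;E,S)$. This is at least $p\,\mathrm{KL}(\nu_E\|\nu)$ and at least $p\,\mathrm{KL}(\nu_S\|\nu)$. By (F2), $\mathrm{TV}(\nu_E,\nu_S)\le2\sqrt{\theta/2}$.
- The second term is at least $I(W;Y\mid R)=p\,I(W;Y\mid E=1)$. Under $\nu_E$ the bit $Y$ is fair. By (F2), every guess of $Y$ from $W$ errs under $\nu_E$ with probability at least $1/2-\sqrt{\theta/2}$.
- Since $S$ is a function of $A$, the third term is at least $I(A;Y\mid W,S)=p\,H(Y\mid W,S=1)$. By (F3), some guess of $Y$ from $W$ errs under $\nu_S$ with probability at most $\theta$.

Together these give $1/2\le\theta+3\sqrt{\theta/2}$, which forces $\theta>1/25$.

**Case 3: $\delta>d$.** Let $R$ be constant, and let $A=Y$ consist of $\lfloor\delta\rfloor$ independent fair bits. Then $I(Y;R)=\delta^{\rm sep}=0$ and $\delta^{\rm suff}=\lfloor\delta\rfloor\log2\in[\delta/3,\delta]$. Part 1 of Theorem 1 gives $\Gamma(W)\ge\delta/3$. ∎

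## Appendix B: Proof of Theorem 4

We use two inequalities that hold for every predictor. The triangle inequality gives

$$\mathbb E\,\mathrm{TV}(f_Y,g_R)\le\Delta^{\rm sep}+\Delta^{\rm suff}.\tag{5}$$

Next, let $(q_r)$ be any distributions on the groups. Since $g_R=\mathbb E[h_Z\mid R]$, convexity gives $\mathbb E\,\mathrm{TV}(g_R,q_R)\le\mathbb E\,\mathrm{TV}(h_Z,q_R)$. Hence

$$\Delta^{\rm suff}\le2\,\mathbb E\,\mathrm{TV}(h_Z,q_R).\tag{6}$$

**Part 1.** Given $R$, let $\hat Y$ be an outcome whose profile is nearest to $g_R$. Then $\mathrm{TV}(f_Y,f_{\hat Y})\le2\,\mathrm{TV}(f_Y,g_R)$. Randomization cannot improve on a Bayes error, so (5) gives $D\le4\Delta^*$. The upper bound follows from part 2 with $R_0$ constant.

**Part 2.** For every $t>0$ there is a random partition $\varphi$ of the outcomes with two properties. Profiles in the same part are within $t$ in total variation, and for an absolute constant $C_0$,

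$$\mathbb P[\varphi(y)\ne\varphi(y')]\le C_0\,\kappa\,\mathrm{TV}(f_y,f_{y'})/t\qquad\text{for all }y,y'.$$

For $\kappa=m$, cut each of the $m$ coordinates of the profile into intervals of length $2t/m$, with a uniformly random shift. Each cell has diameter at most $t$, and a union bound over coordinates gives the inequality with $C_0=1$.

For $\kappa=\log k$, apply the following theorem of Bartal (1996) to the set of profiles. Every metric $\rho$ on at most $k$ points has a random partition into parts of diameter at most $t$ that separates each pair $u,v$ with probability $O(\rho(u,v)\log k/t)$.

Let $\hat Y$ attain $D$, and take $t=\sqrt{\kappa D}$. By averaging, some fixed partition $\varphi$ has

$$e:=\mathbb P[\varphi(Y)\ne\varphi(\hat Y)]\le C_0\kappa D/t=C_0t.$$

If $D=0$, partition by equality of profiles instead, so that $e=t=0$. Put $U=\varphi(\hat Y)$ and $R=(R_0,U)$.

Draw $\tilde A\sim f_Y$, conditionally independent of everything else given $Y$. Then $\Delta^{\rm sep}(R)$ is the distance between the laws of $(Y,R_0,U,A)$ and $(Y,R_0,U,\tilde A)$. Replacing $U$ by $\varphi(Y)$ moves each law by at most $e$. After the replacement, the distance is $\Delta^{\rm sep}(R_0)$. So

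$$\Delta^{\rm sep}(R)\le\Delta^{\rm sep}(R_0)+2e.$$

Let $q_u$ be the profile of a fixed outcome in part $u$. Then $\mathbb E\,\mathrm{TV}(f_Y,q_U)\le t+e$. By (6),

$$\Delta^{\rm suff}(R)\le2\big(\Delta^{\rm sep}(R)+t+e\big)\le2\Delta^{\rm sep}(R_0)+6e+2t.$$

This proves part 2 with $C=6C_0+2$.

**Part 3.** Suppose $\hat Y$ attains $D$ and satisfies separation. For $R=\hat Y$ we have $h_Z=f_Y$, so (6) with $q_r=f_r$ gives $\Delta^*\le2D$.

For the other end, use the Grid with group-dependent measurement, with $\gamma=1/(2L)$. It has $m=4n$ groups. Its profile $f'_y$ is the equal mixture of $f_y$ and the uniform law on matching indices. Profiles at the two ends of a link are therefore at distance $\gamma/(2nL)$. Guessing any point of $G$ shows that

$$D\le\frac{\gamma}{2nL}=\frac1{mL^2}.$$

Now let $R$ be any predictor, and let $\Delta$ be the larger of its two probability gaps. Consider a link $\{y,y'\}$ of matching $j$. The features take the same value on the events $\{Y=y,A'=j\}$ and $\{Y=y',A'=j\}$. Hence $R$ has the same conditional law on both.

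Each of these events has probability $1/(4n(L+1)^n)$. By the triangle inequality, their joint contribution to $\Delta^{\rm sep}=\mathbb E\,\mathrm{TV}(P_{R\mid Y,A'},P_{R\mid Y})$ is at least

$$\frac{\mathrm{TV}(P_{R\mid Y=y},P_{R\mid Y=y'})}{4n(L+1)^n}.$$

Different links use different events. Summing over links shows that every function $\Xi$ of $R$ has $\lambda\le4(L+1)\Delta\le8L\Delta$ in Claim 2.

Since $f'_y(i,1)=f_y(i,1)/2$, inequality (3) holds for $f'$ with $\gamma/(4n)$ in place of $\gamma/(2n)$ and with $\xi(2q)$ in place of $\xi(q)$. Take $\Xi=\xi(2g_R)$. By (5) and Claim 2,

$$2\Delta\ge\mathbb E\,\mathrm{TV}(f'_Y,g_R)\ge\frac\gamma4\Big(\frac14-8L\Delta\Big)=\frac1{32L}-\Delta.$$

Thus $\Delta\ge1/(96L)$ for every predictor. ∎
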